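\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Stable Differentiation of Square-Root Kalman Filters to All Orders via Gramian Jets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A square-root Kalman filter repeatedly replaces a wide matrix $M$ with $n$ rows by a narrower one with the same Gramian $MM^\top$.
This step can be differentiated to any order at full rank, and a recent rule of Corenflos gives exact first derivatives of Gramian-dependent losses at any rank.
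We give a rule that is exact at every order and every rank.
It triangularizes a stack of low-order Taylor coefficients, uses no inverse, pseudoinverse or rank decision, and is backward stable in each coefficient.
For order $k$ in $p$ parameters it keeps $n\binom{p+s}{s}$ columns, where $s=\lfloor k/2\rfloor$.
We show that square factors already fail at order two, and that this width is optimal up to a factor depending only on $k$.
The resulting filter returns exact derivatives of the log-likelihood and filtered moments whenever the observations have a density.
We bound the rounding error in every derivative of the log-likelihood, in forward and in reverse mode.
The bound is uniform across changes of rank, and is linear in a condition number that enters quadratically when covariances are rounded.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let states $\mathbf{x}_t\in\R^{d_x}$ and observations $\mathbf{y}_t\in\R^{d_y}$, $1\le t\le T$, be generated by
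\begin{subequations}
\label{eq:ssm}
\begin{align}
 \mathbf{x}_{t}&=A\,\mathbf{x}_{t-1}+U^{1/2}\xi_t, \qquad \mathbf{x}_0=\hat{\mathbf{x}}_0+S_0\,\xi_0,\\
 \mathbf{y}_t&=B\,\mathbf{x}_t+V^{1/2}\zeta_t,
\end{align}
\end{subequations}
where the inputs $\xi_t,\zeta_t$ are independent standard normal vectors.
The quantities $A$, $B$, $\hat{\mathbf{x}}_0$ and the square factors $U^{1/2}$, $V^{1/2}$, $S_0$ are smooth functions of a parameter $\theta\in\R^p$, and we differentiate at $\theta=0$.
Any of the factors may be singular or change rank there.
We assume only that the covariance of $\mathbf{y}_{1:T}$ is nonsingular at $\theta=0$, so that $\cL(\theta)=\log p(\mathbf{y}_{1:T}\mid\theta)$ is defined.
Newton's method, standard errors and Laplace approximations need the Hessian of $\cL$, and differentiating a Laplace approximation needs third derivatives.

Square-root forms~\cite{kaminski,bierman} of the Kalman filter~\cite{kalman} evaluate $\cL$ from covariance factors, which they keep narrow by QR decompositions.
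Verhaegen and Van Dooren~\cite{verhaegen} analysed the rounding errors of these filters.
Their first derivatives were obtained by Kulikova and Tsyganova~\cite{kulikova} when the triangular factor is invertible, and Walter, Lehmann and Lamour~\cite{walter} differentiate the QR decomposition to all orders under the same condition.
Along a single curve, a QR decomposition can under suitable conditions be continued through a loss of rank~\cite{dieci}.

The closest work is that of Corenflos~\cite{corenflos}.
He observes that if a loss depends on a factor $L$ only through $LL^\top=MM^\top$, then any solution $dL$ of the linearized identity gives its exact first derivative.
For $M=LQ^\top$, with $L$ square and $Q^\top Q=I$, he proves that
\begin{equation}
 dL=L\bigl[\tril(K+K^\top)-\diag(K)\bigr]+(I-LL^\dagger)\,dM\,Q,\qquad K=L^\dagger dM\,Q,
 \label{eq:old}
\end{equation}
is such a solution at any rank.
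Three difficulties remain.
The result is of first order, and we shall see that no square factor extends it to second order.
The tangent \eqref{eq:old} is unbounded near a change of rank and has no rounding error guarantee.
Finally, it need not be block triangular, so a Kalman gain read from the blocks of $L$ can receive a wrong derivative (Section~\ref{sec:examples}).

We keep the Gramian viewpoint of~\cite{corenflos}, but allow the factor extra columns that vanish at $\theta=0$.
This gives:
(i) an inverse-free rule, exact at every order and rank (Theorem~\ref{thm:exact}), and an exact filter built on it (Corollary~\ref{cor:filter});
(ii) a lower bound showing that its width is optimal up to a factor depending only on the order (Theorem~\ref{thm:width});
(iii) backward stability of the rule (Proposition~\ref{prop:backward}) and a rounding error bound for all derivatives of $\cL$ (Theorem~\ref{thm:error}); and
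(iv) a reverse mode with the same guarantees, which computes Hessian-vector products with compressed factors of width $2d_x$ (Section~\ref{sec:reverse}).

Several ingredients are borrowed.
At first order our rule is $dL=dM\,Q$, which we recall from Kr\"amer's \texttt{probdiffeq} library~\cite{probdiffeq} and do not claim as new.
The doubling of the order of accuracy under a projection is familiar from moment matching in model reduction~\cite{antoulas}.
The lower bound adapts the dimension count for sums of squares in~\cite{clr}.
The error analysis uses the adjoint variables behind closed-form score formulas~\cite{koopman,parellier}, and treats rounding in a reverse sweep in the manner of~\cite{gkw}.

\section{Square-Root Filtering in Taylor Arithmetic}
\label{sec:filter}

Fix a nonempty finite set $\cI\subset\mathbb{N}^p$ of multi-indices such that $\alpha\le\beta\in\cI$ implies $\alpha\in\cI$, and let $k=\max_{\alpha\in\cI}|\alpha|$.
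It lists the derivatives to be computed.

\begin{definition}[Jets]
A matrix \emph{jet} is a polynomial $X=\sum_{\alpha\in\cI}X_\alpha\theta^\alpha$ with real matrix coefficients.
Jets are multiplied as polynomials, discarding exponents outside $\cI$.
The jet of a smooth function $X(\theta)$ has coefficients $X_\alpha=\partial^\alpha X(0)/\alpha!$.
\end{definition}

Taking jets commutes with sums and products, and the jet of a smooth function of $X$ depends only on the jet of $X$.
This is the Taylor mode of automatic differentiation~\cite[Chapter~13]{griewank}.
For a scalar jet $h$ with $h_0>0$ and $e=(h-h_0)/h_0$, we have $e^{k+1}=0$, and we compute
\begin{equation}
 h^{-1}=h_0^{-1}\sum_{i=0}^k(-e)^i,\qquad \log h=\log h_0-\sum_{i=1}^k\frac{(-e)^i}{i}.
 \label{eq:series}
\end{equation}

The filter represents the conditional law $\mathcal{N}(\mu,MM^\top)$ of a current vector by a pair of jets $(\mu,M)$, initially $(\hat{\mathbf{x}}_0,S_0)$.
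It has three kinds of stage.

\smallskip
\noindent\textbf{Propagation.}
Given model jets $F$ and $W$, set
\begin{equation}
 (\mu,M)\leftarrow\bigl(F\mu,\ [\,FM\ \ W\,]\bigr).
 \label{eq:prop}
\end{equation}

\noindent\textbf{Conditioning.}
Suppose the first coordinate of the current vector is observed to equal $y$.
Split off the first rows, $\mu=\left[\begin{smallmatrix}a\\ b\end{smallmatrix}\right]$ and $M=\left[\begin{smallmatrix}z\\ X\end{smallmatrix}\right]$, and take a Gram--Schmidt step, as in classical factored filters~\cite{bierman}:
\begin{equation}
 h=zz^\top,\quad g=Xz^\top h^{-1},\quad \nu=y-a,\qquad
 (\mu,M)\leftarrow(b+g\nu,\ X-gz).
 \label{eq:cond}
\end{equation}
This stage contributes $\ell=-\frac12(\log2\pi+\log h+\nu^2h^{-1})$ to the log-likelihood.
The other stages contribute $\ell=0$.

\smallskip
\noindent\textbf{Compression.}
Replace $M$ by the jet $\cT_\cC(M)$ of Definition~\ref{def:rule} below.

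\smallskip
One time step consists of two propagations, with
\[
 (F,W)=(A,U^{1/2})\quad\text{and then}\quad
 (F,W)=\left(\begin{bmatrix}B\\ I\end{bmatrix},\begin{bmatrix}V^{1/2}\\ 0\end{bmatrix}\right),
\]
followed by $d_y$ conditionings, one for each coordinate of $\mathbf{y}_t$, and one compression.
Each $h_0$ is the variance of a coordinate of $\mathbf{y}_{1:T}$ given the earlier ones, so it is positive.
Propagation and conditioning are therefore smooth, and only compression needs a special rule.

\section{Differentiation via Gramian Jets}
\label{sec:method}

\subsection{The Order-Doubling Argument}

Call $\cC\subseteq\cI$ a \emph{cover} if $\alpha+\beta\in\cI$ implies $\alpha\in\cC$ or $\beta\in\cC$.
Every cover contains $0$.
For $\cI=\{|\alpha|\le k\}$, the set $\{|\alpha|\le\lfloor k/2\rfloor\}$ is a cover.

\begin{lemma}[Order doubling]
\label{lem:double}
Let $\cC$ be a cover, $M$ a jet, and $Q$ a constant matrix with orthonormal columns.
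If $M_\alpha(I-QQ^\top)=0$ for all $\alpha\in\cC$, then $(MQ)(MQ)^\top=MM^\top$ as jets.
\end{lemma}

\begin{proof}
Put $N=M(I-QQ^\top)$.
Since $I-QQ^\top$ is an orthogonal projector,
\begin{equation}
 MM^\top-(MQ)(MQ)^\top=NN^\top.
 \label{eq:defect}
\end{equation}
For $\gamma\in\cI$, the coefficient of $\theta^\gamma$ on the right is $\sum_{\alpha+\beta=\gamma}N_\alpha N_\beta^\top$.
Each term has a factor whose index is in $\cC$, and that factor is zero.
\end{proof}

\subsection{The Surrogate Jet}

\begin{definition}[Jet triangularization]
\label{def:rule}
Let $M$ be an $n\times m$ jet, $\cC$ a cover, and $w=n|\cC|$.
If $m\le w$, put $Q=I$.
Otherwise stack the coefficients $M_\alpha$, $\alpha\in\cC$, into a matrix $\mathsf{M}\in\R^{w\times m}$ with $M_0$ on top, and take any thin QR decomposition $\mathsf{M}^\top=QR$, with $Q\in\R^{m\times w}$ and $Q^\top Q=I$.
Set
\[
 \cT_\cC(M)=\sum_{\alpha\in\cI}(M_\alpha Q)\,\theta^\alpha.
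\]
\end{definition}

Unpivoted Householder QR provides such a $Q$ whatever the rank of $\mathsf{M}$.
When $m>w$, the constant term $M_0Q$ is an ordinary lower-triangular factor of $M_0M_0^\top$, followed by $w-n$ zero columns.

\begin{theorem}[Exactness at every order and rank]
\label{thm:exact}
For every jet $M$, the jet $L=\cT_\cC(M)$ satisfies
\[
 LL^\top=MM^\top,\qquad \|L_\alpha\|_2\le\|M_\alpha\|_2\quad(\alpha\in\cI).
\]
For every smooth loss $\phi$ of the Gramian, the derivatives of $\phi(LL^\top)$ and $\phi(MM^\top)$ at $0$ indexed by $\cI$ agree.
In particular, $n\binom{p+s}{s}$ columns suffice for all derivatives up to order $2s+1$.
\end{theorem}

\begin{proof}
From $\mathsf{M}=R^\top Q^\top$ we get $\mathsf{M}(I-QQ^\top)=0$, so Lemma~\ref{lem:double} applies.
The inequality holds because $\|Q\|_2=1$.
The jet of the loss depends only on the jet of the Gramian.
For the last claim, take $\cI=\{|\alpha|\le2s+1\}$ and $\cC=\{|\alpha|\le s\}$.
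\end{proof}

\subsection{Necessity of the Extra Columns}

By taking $\phi$ linear, we see that a factor $L$ is exact for all Gramian losses only if $LL^\top=MM^\top$ as jets.
Parts (a) and (b) below apply to every such $L$, however it is computed.

\begin{theorem}[Lower bounds on the width]
\label{thm:width}
Let $\cI=\{|\alpha|\le k\}$ with $k\ge2$, let $s=\lfloor k/2\rfloor$, and let $n\ge1$.
\begin{enumerate}
\item[(a)] If $p\ge2$, some jet $M$ with $n$ rows has no exact $n\times n$ factor.
For every $p\ge1$, some bounded family of jets with $M_0$ of full row rank has no bounded family of exact $n\times n$ factors.
\item[(b)] There is a jet $M$ with $n$ rows for which every exact $n\times w$ factor has
\[
 w\ \ge\ \frac{n+1}{2\binom{2s}{s}}\binom{p+s}{s}.
\]
\item[(c)] If the rows of the matrices $M_\alpha$, $|\alpha|\le s$, are linearly independent, then every exact factor $MQ$ with $Q$ constant and $Q^\top Q=I$ has at least $n\binom{p+s}{s}$ columns.
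\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $M$ be block diagonal with blocks $[\,\theta_1\ \ \theta_2\,]$ and $I_{n-1}$.
An exact square factor satisfies $(\det L)^2=\theta_1^2+\theta_2^2$.
Then $\det L$ has zero constant term and its linear part squares to $\theta_1^2+\theta_2^2$, which is impossible.
Now replace the first block by $[\,\eta\ \ \theta_1\,]$, with $0<\eta\le1$.
We get $\det L=\pm(\eta+\theta_1^2/(2\eta)+\cdots)$.
The coefficients of $\det L$ are polynomials in those of $L$, so the latter are unbounded as $\eta\to0$.

For (b) and (c), write $X^{(j)}$ for the homogeneous part of degree $j$ of a jet $X$.
We use the following fact.
\begin{itemize}
\item[$(*)$] If the lowest nonzero part of $X$ has degree $j\le s$, then the part of degree $2j$ of $\tr(XX^\top)$ is $\|X^{(j)}(\theta)\|_F^2$, a nonzero polynomial.
\end{itemize}

(b) Let $D_j=\binom{p+j-1}{j}$, and let $v(\theta)$ be the column of the $D_s$ monomials of degree $s$.
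For a symmetric matrix $H$ of size $nD_s$, put $\Sigma_H=(v\otimes I_n)^\top H(v\otimes I_n)$.
Every monomial of degree $2s$ is a product of two of degree $s$.
Hence $H\mapsto\Sigma_H$ maps linearly onto the space $\mathcal V$ of symmetric $n\times n$ matrices of forms of degree $2s$.
The positive definite $H$ therefore give a nonempty open subset of $\mathcal V$.
Each element of this subset is the Gramian of a jet, namely $M=(v\otimes I_n)^\top H^{1/2}$.

Suppose all these jets have exact factors with at most $w$ columns.
By $(*)$, such a factor $L$ has no terms of degree below $s$, so $\Sigma_H=L^{(s)}L^{(s)\top}$.
The polynomial map $L^{(s)}\mapsto L^{(s)}L^{(s)\top}$, defined on a space of dimension $nwD_s$, thus covers an open subset of $\mathcal V$.
By Sard's theorem, $nwD_s\ge\dim\mathcal V=n(n+1)D_{2s}/2$.
The claim follows from
\[
 \frac{D_{2s}}{D_s}=\frac{s!}{(2s)!}\,(p+s)\cdots(p+2s-1)
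 \ \ge\ \frac{s!}{(2s)!}\,(p+1)\cdots(p+s)=\binom{p+s}{s}\Big/\binom{2s}{s}.
\]

(c) Exactness and \eqref{eq:defect} give $NN^\top=0$, so $N_\alpha=0$ for $|\alpha|\le s$ by $(*)$.
The range of $Q$ therefore contains $n\binom{p+s}{s}$ independent vectors.
\end{proof}

For second and third derivatives, the width $n(p+1)$ of Definition~\ref{def:rule} is thus within a factor of four of the best possible in the worst case.

\subsection{Application to the Whole Filter}

\begin{corollary}[Exact filter]
\label{cor:filter}
The filter of Section~\ref{sec:filter} returns the exact jets of $\cL$ and of all filtered means and covariances.
Its factors have at most $d_x|\cC|+d_x+d_y$ columns, and for fixed $\cI$ it takes $O(T(d_x+d_y)^3)$ operations.
\end{corollary}

\begin{proof}
Put $P=MM^\top$.
Propagation sends $(\mu,P)$ to $(F\mu,FPF^\top+WW^\top)$.
At a conditioning stage, $h$, $q=Xz^\top$ and $XX^\top$ are the blocks of $P$.
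The new mean is $b+qh^{-1}\nu$, and the new Gramian is
\[
 (X-gz)(X-gz)^\top=XX^\top-qh^{-1}q^\top.
\]
Compression leaves $(\mu,P)$ unchanged by Theorem~\ref{thm:exact}.
These are the Gaussian propagation and conditioning formulas evaluated on jets, so exactness follows by induction over the stages.
A time step starts with at most $d_x|\cC|$ columns and appends $d_x+d_y$, which gives the width and the cost.
\end{proof}

\section{Rounding Errors}
\label{sec:rounding}

We use the standard floating-point model without underflow or overflow: each arithmetic operation and logarithm has relative error at most $u$.
The data and the model jets are floating-point inputs.
Jet products are computed by direct convolution, and $Q$ is formed by Householder QR.
Hats mark computed quantities.
The letter $c$ denotes constants that depend only on $\cI$ and on the array dimensions, hence in the filter only on $\cI$, $d_x$ and $d_y$.
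As usual, $u$ is assumed small compared with $1/c$.

\subsection{Backward Stability of Compression}

\begin{proposition}[Backward stability]
\label{prop:backward}
Let $\hat L$ be the computed value of $\cT_\cC(M)$.
There are a jet $\Delta$ and a constant matrix $\tilde Q$ with orthonormal columns such that
\[
 \hat L=(M+\Delta)\tilde Q,\qquad \hat L\hat L^\top=(M+\Delta)(M+\Delta)^\top,\qquad
 \|\Delta_\alpha\|_2\le cu\|M_\alpha\|_2\quad(\alpha\in\cI).
\]
\end{proposition}

\begin{proof}
The case $m\le w$ is trivial.
Otherwise we use the following property of Householder QR, valid at any rank~\cite[Theorem~19.4 and the discussion after it]{higham}.
There is $\tilde Q$ with orthonormal columns such that $\|\hat Q-\tilde Q\|_2\le cu$ and each column of $\tilde Q\hat R$ differs from the corresponding column of $\mathsf{M}^\top$ by at most $cu$ times the norm of the latter.

Put $\Pi=I-\tilde Q\tilde Q^\top$.
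The columnwise bound gives $\|M_\alpha\Pi\|_2\le cu\|M_\alpha\|_2$ for $\alpha\in\cC$.
For every $\alpha\in\cI$, the rounded product of $M_\alpha$ and $\hat Q$ is $\hat L_\alpha=M_\alpha\tilde Q+Y_\alpha$ with $\|Y_\alpha\|_2\le cu\|M_\alpha\|_2$.
Define
\[
 \Delta_\alpha=Y_\alpha\tilde Q^\top-\mathbf{1}_{\{\alpha\in\cC\}}M_\alpha\Pi .
\]
Then $(M+\Delta)\tilde Q=\hat L$, and $(M_\alpha+\Delta_\alpha)\Pi=0$ for $\alpha\in\cC$.
Apply Lemma~\ref{lem:double} to $M+\Delta$.
\end{proof}

\subsection{Error in the Derivatives of the Log-Likelihood}

For parameter scales $\rho\in(0,\infty)^p$, define
\[
 \|X\|=\sum_{\alpha\in\cI}\rho^\alpha\|X_\alpha\|_2.
\]
This norm is submultiplicative, is invariant under transposition, and does not increase on passing to a submatrix.
The scales serve only in the analysis.

Number the stages of the filter $j=1,\dots,T(d_y+3)$.
Let $(\mu_j,Z_j)$ be the state after stage $j$ of the exact filter in which every compression is replaced by the identity, starting from $(\hat{\mathbf{x}}_0,S_0)$ at $j=0$.
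The matrix $Z_j$ maps the normal inputs introduced so far to the estimation error, and $P_j=Z_jZ_j^\top$ is the conditional covariance.
Let $z_i,h_i,\nu_i$ be the quantities in \eqref{eq:cond} for the $i$th scalar observation in this run, and let $\sigma_i^2$ be the constant term of $h_i$.

Let $\varepsilon$ be the vector of standardized innovations $\nu_ih_i^{-1/2}$.
Let $E$ be the matrix with rows $h_i^{-1/2}z_i$, padded with zeros.
It maps the normal inputs to the standardized innovations, so $EE^\top=I$.
We call $\rho$ \emph{admissible} if
\begin{equation}
 \|E\|\le2,\qquad \|h_i-\sigma_i^2\|\le\sigma_i^2\quad\text{for all }i.
 \label{eq:admissible}
\end{equation}
All sufficiently small $\rho$ are admissible.
The condition says that the innovations change moderately on the scale $\rho$.

The observations still unprocessed after stage $j$ equal a matrix $O_j$ times the current vector, plus independent noise with some covariance $\Xi_j$.
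Let $\Lambda_j$ be the lower Cholesky factor of their conditional covariance $O_jP_jO_j^\top+\Xi_j$, which is nonsingular.
Define
\begin{equation}
 J_j=\Lambda_j^{-1}O_j,\qquad
 \omega_j=f_j\bigl(\|\mu_{j-1}\|+\|Z_{j-1}\|\bigr),\qquad
 \kappa_j=\omega_j\|J_j\|,
 \label{eq:kappa}
\end{equation}
where $f_j=\|F\|$ at a propagation and $f_j=1$ otherwise.
We put $J_j=0$ if no observation remains.
Thus $\omega_j$ is the size of the operands at stage $j$, and $J_j$ is the sensitivity of the later innovations to its output.

\begin{theorem}[Rounding error at every order and rank]
\label{thm:error}
Let $\rho$ be admissible, and let $\hat\cL$ be the exact sum of the computed increments.
As $u\to0$, the filter does not break down, and
\begin{equation}
 \|\hat\cL-\cL\|\le cu\Bigl[(1+\|\varepsilon\|)^2\sum_j(1+\kappa_j)+\sum_i|\log\sigma_i^2|\Bigr]+O(u^2).
 \label{eq:main}
\end{equation}
Hence the error in $\partial^\alpha\cL(0)$ is at most $\alpha!\,\rho^{-\alpha}$ times the right-hand side, for each $\alpha\in\cI$.
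For fixed $T$, the bracket and the constant in the remainder are bounded on every compact set of model jets, data and admissible scales on which the covariance of $\mathbf{y}_{1:T}$ is nonsingular.
The ranks of the state and noise covariances may vary over that set.
\end{theorem}

Adding the increments in floating point contributes only the usual summation error.
The main obstacle in the proof is that $Q$ is discontinuous in its input, so the computed factors need not be close to those of an exact run.
We compare them with $Z_j$ instead.

\begin{proof}
Let $(\hat\mu_j,\hat M_j)$ and $\hat\ell_j$ be the computed output of stage $j$.
Let $(\mu_j',M_j')$ and $\ell_j'$ be the result of applying that stage exactly to $(\hat\mu_{j-1},\hat M_{j-1})$, with compression replaced by the identity.

\emph{Step 1: the computed factors.}
We claim that
\begin{equation}
 \hat\mu_j=\mu_j+O(u),\qquad \hat M_j\hat M_j^\top=P_j+O(u),\qquad \hat M_j=Z_j\Theta_j+O(u),
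 \label{eq:shadow}
\end{equation}
where $\Theta_j$ is independent of $\theta$, may depend on the rounding errors, and has $\|\Theta_j\|_2\le1$.
We also claim the same for $(\mu_j',M_j')$, with some matrix $\Theta_j'$.

Start from $\Theta_0=I$ and assume \eqref{eq:shadow} for $j-1$.
By the proof of Corollary~\ref{cor:filter}, an exact stage acts smoothly on the mean and Gramian.
This gives the first two relations for $(\mu_j',M_j')$.
For the third, take $\Theta_j'=\diag(\Theta_{j-1},I)$ at a propagation and $\Theta_j'=\Theta_{j-1}$ otherwise.
At a conditioning this works because the stage multiplies the factor on the left by $[\,-g\ \ I\,]$, and $g$, being a smooth function of the Gramian, is within $O(u)$ of its value in the uncompressed run.
Rounding changes the output of a propagation or conditioning by $O(u)$, so there we take $\Theta_j=\Theta_j'$.
At a compression, Proposition~\ref{prop:backward} gives \eqref{eq:shadow} with $\Theta_j=\Theta_{j-1}\tilde Q$.
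The computed divisors $h_0$ are $\sigma_i^2+O(u)$, so there is no breakdown.

The standardized innovations after stage $j$ equal $J_j$ times the current estimation error, plus a linear function of later inputs.
Therefore $J_jZ_j$ is a submatrix of $E$.
By \eqref{eq:admissible} and the claim just proved,
\begin{equation}
 \|\hat M_{j-1}\|\le\|Z_{j-1}\|+O(u),\qquad \|J_jM_j'\|\le2+O(u).
 \label{eq:white}
\end{equation}

\emph{Step 2: the error of one stage.}
We show that
\[
 \hat\mu_j=\mu_j'+\delta_j,\qquad \hat M_j\hat M_j^\top=(M_j'+\Delta_j)(M_j'+\Delta_j)^\top,
\]
where, up to $O(u^2)$,
\begin{equation}
 \|\delta_j\|\le cu(1+\|\varepsilon\|)\,\omega_j,\qquad \|\Delta_j\|\le cu\,\omega_j.
 \label{eq:local}
\end{equation}
For a compression this is Proposition~\ref{prop:backward}.
The coefficient of $\theta^\gamma$ in a computed product $XY$ has error at most $cu\sum_{\alpha+\beta=\gamma}\|X_\alpha\|_2\|Y_\beta\|_2$.
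So a product has error at most $cu\|X\|\|Y\|$, and similarly a sum has error at most $cu(\|X\|+\|Y\|)$.
This proves \eqref{eq:local} for a propagation.

Consider the conditioning on the $i$th observation.
The finite binomial series and \eqref{eq:admissible} give $\|h_i^r\|\le c\sigma_i^{2r}$ for $r\in\{-1,\frac12\}$.
Hence $\|z_i\|\le\|h_i^{1/2}\|\|E\|\le c\sigma_i$ and $\|\nu_i\|\le c\sigma_i\|\varepsilon\|$.
By Step~1, the quantities \eqref{eq:cond} formed exactly from the computed input satisfy, up to $O(u)$,
\[
 \|z\|\le c\sigma_i,\quad \|h^{-1}\|\le c\sigma_i^{-2},\quad \|g\|\le c\|X\|/\sigma_i,\quad \|\nu\|\le c\sigma_i\|\varepsilon\|,
\]
and the jet $e$ of \eqref{eq:series} has $\|e\|\le1+O(u)$.
We now follow the rounding errors, up to $O(u^2)$.
The error in $h$ is at most $cu\sigma_i^2$, so that in $e$ is at most $cu$.
By \eqref{eq:series}, the errors in $h^{-1}$ and $\log h$ are at most $cu\sigma_i^{-2}$ and $cu(1+|\log\sigma_i^2|)$.
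The error in $g$ is then at most $cu\|X\|/\sigma_i$.
The error in $\nu$ is at most $cu\|\nu\|$, since its constant term is a single subtraction and its other coefficients are those of $-a$.
Consequently $X-gz$ has error at most $cu\|X\|$, and $b+g\nu$ has error at most $cu(\|b\|+\|X\|\|\varepsilon\|)$.
With \eqref{eq:shadow} and \eqref{eq:white}, this proves \eqref{eq:local}.
The same estimates give
\begin{equation}
 \|\hat\ell_j-\ell_j'\|\le cu\bigl(1+\|\varepsilon\|^2+|\log\sigma_i^2|\bigr)+O(u^2).
 \label{eq:increment}
\end{equation}

\emph{Step 3: accumulation.}
Let $G_j(\mu,P)$ be the log-density of $\mathcal{N}(O_j\mu,\,O_jPO_j^\top+\Xi_j)$ at the observations remaining after stage $j$, and let $G_j=0$ if there are none.
Then $G_0(\hat{\mathbf{x}}_0,S_0S_0^\top)=\cL$.
The chain rule for densities gives
\[
 G_{j-1}(\hat\mu_{j-1},\hat M_{j-1}\hat M_{j-1}^\top)=\ell_j'+G_j(\mu_j',M_j'M_j'^\top).
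\]
Indeed, this holds for each $\theta$ near $0$ when the input jets are read as polynomials, and so it holds for jets.
Telescoping,
\begin{equation}
 \hat\cL-\cL=\sum_j(\hat\ell_j-\ell_j')
 +\sum_j\bigl[G_j(\hat\mu_j,\hat M_j\hat M_j^\top)-G_j(\mu_j',M_j'M_j'^\top)\bigr].
 \label{eq:telescope}
\end{equation}

Near $(\mu_j,P_j)$, the map induced by $G_j$ on jet coefficients is smooth.
Let $\bar\varepsilon$ be the part of $\varepsilon$ after stage $j$.
Differentiating the Gaussian log-density at $(\mu_j,P_j)$ gives
\begin{equation}
 dG_j=\bar\varepsilon^\top J_j\,d\mu+\tfrac12\tr\bigl[(\bar\varepsilon\bar\varepsilon^\top-I)J_j\,dP\,J_j^\top\bigr].
 \label{eq:score}
\end{equation}
Both arguments of $G_j$ in \eqref{eq:telescope} are within $O(u)$ of $(\mu_j,P_j)$.
The $j$th bracket there is thus
\[
 \bar\varepsilon^\top J_j\delta_j
 +\bar\varepsilon^\top(J_j\Delta_j)(J_jM_j')^\top\bar\varepsilon
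 -\tr\bigl[(J_jM_j')^\top J_j\Delta_j\bigr]+O(u^2).
\]
The matrix in the last trace has size equal to the width of $M_j'$, which is at most $c$.
By \eqref{eq:white} and \eqref{eq:local}, the whole expression has norm at most
\[
 \|\varepsilon\|\|J_j\|\|\delta_j\|+c(1+\|\varepsilon\|^2)\|J_j\|\|\Delta_j\|+O(u^2)
 \le cu(1+\|\varepsilon\|)^2\kappa_j+O(u^2).
\]
Summing and using \eqref{eq:increment} proves \eqref{eq:main}.

It remains to check uniformity.
The only quantities inverted above are the $\sigma_i$ and the constant terms of the $\Lambda_j$.
They and their inverses are bounded on a compact set as in the statement, and the matrices $\Theta_j$ have norm at most one.
Every remainder comes from finitely many smooth maps evaluated in a compact part of their domains, so its constant is uniform.
The bracket in \eqref{eq:main} is continuous on the same set.
\end{proof}

\begin{remark}
\label{rem:root}
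The factor $\kappa_j$ behaves like the square root of a covariance condition number.
To see this, take $\cI=\{0\}$ with zero initial mean and zero data, and let $j$ be a compression stage.
Then $\kappa_j=\|J_j\|_2\|P_j\|_2^{1/2}$.
Since $\|J_jZ_j\|_2\le1$, this is at most $\operatorname{cond}(P_j)^{1/2}$, and it stays finite when $P_j$ is singular.
By contrast, \eqref{eq:score} shows that an error of norm $u\|P_j\|_2$ in the covariance can change $\cL$ by $u\kappa_j^2/2$ to first order.
The second inequality in \eqref{eq:white} is what saves one power of $\kappa_j$, and it does so at every order of differentiation.
\end{remark}

\section{Linearity and Higher-Order Reverse Mode}
\label{sec:reverse}

When $p$ is large, it is cheaper to compute the vector $D^{r+1}\cL(0)[v,\dots,v,\cdot\,]$ for a given direction $v$ than the full derivative tensor.
This is the gradient for $r=0$ and a Hessian-vector product for $r=1$.
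Substitute $\theta=\tau_1v+\tau_2v'$, and use jets in $(\tau_1,\tau_2)$ with
\[
 \cI=\{0,\dots,r\}\times\{0,1\},\qquad \cC=\{0,\dots,r\}\times\{0\}.
\]
The set $\cC$ is a cover because $\tau_2^2$ is discarded.
Call the coefficients indexed by $\cC$ \emph{primal} and the others \emph{tangent}.

\begin{proposition}[Linearity]
\label{prop:linear}
All primal coefficients and all matrices $Q$ in the filter are independent of $v'$.
The tangent coefficients are produced by a linear program from those of the model, and the coefficient of index $(r,1)$ of the log-likelihood is $D^{r+1}\cL(0)[v,\dots,v,v']/r!$.
\end{proposition}

\begin{proof}
Primal coefficients of sums and products involve only primal coefficients.
Each term in a tangent coefficient of a product contains exactly one tangent factor.
The number $h_0$ in \eqref{eq:series} and the stack $\mathsf{M}$ are primal, and compression multiplies each tangent coefficient by $Q$.
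The first two claims follow by induction, and the last is Corollary~\ref{cor:filter}.
\end{proof}

\begin{corollary}[Stable reverse mode]
\label{cor:reverse}
Transposing this linear program and applying the chain rule through the parametrization gives $D^{r+1}\cL(0)[v,\dots,v,\cdot\,]$ exactly, at any rank.
The compressed factors have at most $(r+1)d_x$ columns.
For fixed $r$, the filter and its transpose take $O(T(d_x+d_y)^3)$ operations, independently of $p$.

In floating point, give each time step its own copy of the model coefficients.
For every $v'$, the exact pairing of the computed cotangents with the tangent coefficients of the model differs from $D^{r+1}\cL(0)[v,\dots,v,v']/r!$ by at most $\rho_1^{-r}\rho_2^{-1}$ times the right-hand side of \eqref{eq:main}, formed for the pair $(v,v')$.
\end{corollary}

\begin{proof}
The first part follows from Proposition~\ref{prop:linear}, since transposition preserves the operation count up to a constant factor.

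For the second, write the linear program as $x_a=\sum_{b<a}\lambda_{ab}x_b$, with weights determined by the computed primal pass.
Each variable is used at most $c$ times.
The reverse sweep therefore computes
\[
 \bar x_b=\sum_a\lambda_{ab}(1+\eta_{ab})\,\bar x_a,\qquad|\eta_{ab}|\le cu,
\]
and the final sum of increments is transposed without error.
The computed cotangents are thus exact for the forward program with weights $\lambda_{ab}(1+\eta_{ab})$.
On any tangent input, that program is a run of the filter in which every tangent product and summand carries a relative error at most $cu$.
The proofs of Proposition~\ref{prop:backward} and Theorem~\ref{thm:error} use no other property of the arithmetic on tangent coefficients.
So \eqref{eq:main} holds for this run, and we take its coefficient of index $(r,1)$.
\end{proof}

\section{Analytical Examples}
\label{sec:examples}

The following two examples are worked in closed form; we report no numerical experiments.

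\subsection{A Noiseless Observation}

Take prior factor $I_2$, $B=[\,\theta\ \ 1\,]$ and $V^{1/2}=0$.
The Kalman gain is $(\theta,1)^\top/(1+\theta^2)$, with derivative $(1,0)^\top$ at $0$.
The update array $M$, its triangular factor at $0$, and the tangent \eqref{eq:old} are
\[
 M=\begin{bmatrix}\theta&1&0\\1&0&0\\0&1&0\end{bmatrix},\qquad
 L=\begin{bmatrix}1&0&0\\0&1&0\\1&0&0\end{bmatrix},\qquad
 dL=\frac12\begin{bmatrix}0&1&0\\1&0&0\\0&-1&0\end{bmatrix}.
\]
To check the last, let $\mathbf e_i$ be the standard basis vectors.
The matrix $Q$ swaps the first two columns, so $dM\,Q=\mathbf e_1\mathbf e_2^\top$ and $K=\frac12\mathbf e_1\mathbf e_2^\top$.
The two terms of \eqref{eq:old} are then $\frac12\mathbf e_2\mathbf e_1^\top$ and $\frac12(\mathbf e_1-\mathbf e_3)\mathbf e_2^\top$.

If the gain is read as $L_{21}L_{11}^{-1}$ from blocks of sizes $1$ and $2$, as in~\cite[Section~II]{corenflos}, it receives the tangent $(\frac12,0)^\top$, half the true value.
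The linearized Gramian identity proved in~\cite{corenflos} does hold here.
However, $L_{21}L_{11}^{-1}$ is a function of the Gramian only on block-triangular matrices, and $dL$ leaves that set.
The conditioning stage \eqref{eq:cond} needs no triangular structure, and gives the jet of $(\theta,1)^\top/(1+\theta^2)$.

\subsection{Sharpness of the Condition Number}

Take $T=1$, $A=I_2$, $B=[\,-1\ \ 1\,]$, zero noise, zero initial mean, $\mathbf y_1=0$, and
\[
 S_0(\theta)=\exp(\theta)\begin{bmatrix}1&0\\1+\eta&0\end{bmatrix},\qquad0<\eta\le1.
\]
Then $h_1=\eta^2\exp(2\theta)$, $\varepsilon=0$ and $E$ is constant, so $\rho=1/3$ is admissible for every $\eta$ and $k$.
The two propagation stages have $\kappa_j$ of order $1/\eta$, and the other stages have $\kappa_j=0$.
Theorem~\ref{thm:error} bounds the error in each derivative by $cu/\eta+O(u^2)$.

Now fix $r\le k$, and multiply the coefficient of $\theta^r$ in the lower-left entry of $S_0$ by $1+u$.
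This changes $\cL$ by
\[
 -\log\Bigl(1+\frac{u(1+\eta)}{\eta}\,\frac{\theta^r\exp(-\theta)}{r!}\Bigr),
\]
and so changes its $r$th derivative at $0$ by $-u(1+\eta)/\eta+O(u^2)$.
A single input perturbation of rounding size therefore attains the bound up to a constant, at every order.

\section{Conclusion}
\label{sec:conclusion}

Triangularizing the low-order Taylor coefficients of a factor together preserves its Gramian to twice that order plus one.
This extends the first-order rule of~\cite{corenflos} to all orders and removes the pseudoinverse.
The price is a wider factor, which Theorem~\ref{thm:width} shows to be unavoidable.
The resulting filter is exact at any rank, and the accuracy advantage of square-root filtering carries over to all derivatives of the log-likelihood, in both modes of differentiation.
Our end-to-end error bound is of first order in $u$, and we have not optimized its dependence on the horizon, the dimensions or the order of differentiation.

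\end{document}
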